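# A Gumbel Law for Worst-Case Extended Target Recovery in Narrowband Randomized Stepped Frequency Radars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized stepped frequency radar (RSFR) draws the carrier of each of its $N$ pulses at random from $M$ frequencies. Wang, Huang and Liu proved that mixed $\ell_{2,1}$ minimization recovers about $N/(5184M\log MN)$ extended targets when the scene is random. We determine the best possible guarantee for an arbitrary scene that is fixed before the carriers are drawn. The model is noiseless, narrowband and on-grid, the number of targets $K$ tends to infinity, and $M$ is at most a fixed power of $K$. Let $\Lambda=KM(1-1/M)^{N/K}$. We prove that every scene is recovered with probability at least $e^{-\Lambda}-o(1)$. When $K$ divides $N$, targets with equally spaced velocities and continuously distributed range profiles hold every decoder to probability at most $e^{-\Lambda}$, even if it is told the velocities. For these $N$, the worst-case recovery probability therefore follows a Gumbel law, and convex recovery is asymptotically optimal throughout the transition.

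## I. Introduction

An RSFR hops its carrier at random from pulse to pulse. Coherent processing of the echoes yields a fine range resolution, so a physical target covers many range cells. The scatterers of such an *extended target* share one velocity. A scene of $K$ targets is then block sparse, with $K$ unknown range profiles of $M$ entries each.

Huang et al. [2] analyzed this radar through mutual coherence and guaranteed recovery of order $\sqrt{N/\log MN}$ scatterers. Wang, Huang and Liu [1] exploited the block structure. They verified the average-case condition of [3] and showed that $\ell_{2,1}$ minimization succeeds for

$$K\le(1-o(1))\frac{N}{5184\,M\log MN}.\tag{1}$$

Their result requires uniformly random velocities and profiles with independent directions. Later, Li et al. [4] derived phase transition curves for Gaussian matrices and compared them with radar simulations.

The theory of random Fourier measurements also applies, one carrier at a time. The theorems of Candès, Romberg and Tao [5] and Candès and Plan [6] show that a sufficiently large multiple of $KM\log N$ pulses recovers any fixed scene by separate $\ell_1$ programs. The Dirac comb of [5] explains why a logarithm is needed. For random supports and a fixed sampling ratio, Chen et al. recently removed the logarithm for $\ell_1$ recovery [7] and, with random phases, located its phase transition [8]. To our knowledge, the limiting recovery probability for the worst prescribed scene has not been determined.

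In this work, we show that this probability is governed by

$$\Lambda:=KM\left(1-\frac1M\right)^{N/K}.\tag{2}$$

We use the noiseless narrowband model analyzed in [1], with $K\to\infty$ and $2\le M\le K^A$ for an arbitrary fixed $A$. Every scene with at most $K$ targets is recovered with probability at least $e^{-\Lambda}-o(1)$, and this is attained when $K$ divides $N$ (Theorem 4). Thus, for multiples $N$ of $K$,

$$N=\frac{K\,(\log KM+c)}{\log\frac{M}{M-1}}\quad\Longrightarrow\quad\inf_{\text{scenes}}\mathbb P(\text{recovery})=\exp(-e^{-c})+o(1).$$

In particular, for $M\le N^{1-\theta}$ with $\theta>0$ fixed, the bound (1) improves to $K\le N/(M\log N)$ with no statistical assumption on the scene.

The proof has two parts. First, we show that equally spaced velocities are asymptotically the most likely to make the problem with *known* velocities ill conditioned (Theorem 1). The connection between smallest eigenvalues and coupon collecting is familiar from the matrix Chernoff inequality [9, Sec. 5.1]. That inequality bounds the failure probability by about $\Lambda$. To obtain $1-e^{-\Lambda}$, the law of Erdős and Rényi [10], we use an exact determinant identity and control the dependence between carriers.

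Second, we show that throughout the transition, convex recovery with *unknown* velocities succeeds with high probability unless that ill conditioning occurs (Theorem 2).

Several tools are borrowed. Treating a random rank-one update as a differential operator on a characteristic polynomial follows Marcus, Spielman and Srivastava [11]. Our dual certificate combines randomized Kaczmarz steps [12] with Gross's golfing scheme and inexact duality [13], [6]. Oversized coordinates are corrected with fresh samples, as in [7].

Section II gives the signal model, and Section III states the recovery problem and the cited inequalities. Section IV contains the results. Section V gives a numerical example, and Section VI concludes. The longer proofs are in the appendices.

Logarithms are natural, $j$ is the imaginary unit, and $\mathbb Z_N$ denotes the integers modulo $N$. The $q$-th entry of a vector $v$ is $v(q)$. We write $v_S$ for $v$ with the entries outside $S$ set to zero, and identify it with an element of $\mathbb C^S$. The conjugate transpose is $(\cdot)^H$, and $\|\cdot\|$ is the Euclidean norm.

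## II. RSFR Signal Model

### A. Transmission and returns

Pulse $n\in\mathbb Z_N$ uses carrier $C_n$. The codes $C_n$ are independent and uniform on $\mathbb Z_M$, where $M\ge2$. A scene $x$ consists of $N$ blocks $x_q\in\mathbb C^M$, and $x_q$ is the range profile in velocity cell $q$. The echoes are $y=\Psi x$, where

$$y(n)=\frac1{\sqrt N}\sum_{q\in\mathbb Z_N}\sum_{p\in\mathbb Z_M}x_q(p)\,e^{j2\pi pC_n/M+j2\pi qn/N}.\tag{3}$$

This is the model of [1, Sec. IV]. It is narrowband in the sense that the Doppler shift does not depend on the carrier.

### B. Carrier-by-carrier form

Define

$$z_m(q):=\frac1{\sqrt M}\sum_p x_q(p)e^{j2\pi pm/M},\qquad a_n(q):=e^{-j2\pi qn/N},\qquad \Omega_m:=\{n:C_n=m\}.$$

Then $y(n)=\sqrt{M/N}\,a_n^Hz_m$ for $n\in\Omega_m$, and $\|x_q\|^2=\sum_m|z_m(q)|^2$. This change of basis diagonalizes the circulant blocks found in [1]. It produces a jointly sparse problem with a different matrix in each channel, as studied in [14]. Here the channels are dependent, because the sets $\Omega_m$ partition $\mathbb Z_N$.

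Fix a set $T$ of $K$ velocity cells containing all targets, and put

$$b_n:=\frac{(a_n)_T}{\sqrt K},\qquad G(\Omega):=\sum_{n\in\Omega}b_nb_n^H,\qquad \lambda_*:=\min_m\lambda_{\min}(G(\Omega_m)).$$

Each $b_n$ is a unit vector. For uniform $n$,

$$\mathbb E\,a_na_n^H=I_N,\qquad \mathbb E\,b_nb_n^H=I_K/K.\tag{4}$$

If $\Psi_T$ consists of the blocks of $\Psi$ indexed by $T$, then $\lambda_{\min}(\Psi_T^H\Psi_T)=KM\lambda_*/N$. Hence $\lambda_*$ measures the stability of least squares with known velocities.

Finally, set

$$\ell:=\log\frac M{M-1}\in\left[\frac1M,\frac2M\right],\qquad L:=\frac{N\ell}K,$$

so that $\Lambda=KMe^{-L}$.

## III. Block Sparse Recovery and Probabilistic Tools

### A. Block sparse recovery

We say that $x$ is *recovered* if it is the unique solution of

$$\min_{x'}\ \|x'\|_{2,1}:=\sum_q\|x'_q\|\quad\text{subject to}\quad\Psi x'=y.\tag{5}$$

Unless stated otherwise, $x$ is deterministic and probabilities refer to the codes.

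### B. Probabilistic tools

We use three published inequalities.

**P1)** [15, Thm. 3.4] Let $X_i$ be martingale differences in a Hilbert space, with $\|X_i\|\le b$ and $\sum_i\mathbb E[\|X_i\|^2\mid\mathcal F_{i-1}]\le V$. Then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).$$

**P2)** For martingale differences in $\mathbb C^N$ and an absolute constant $c_0$,

$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le c_0\log(2N)\sum_i\mathbb E\|X_i\|_\infty^2.$$

This follows from $\mathbb E\|\sum X_i\|_p^2\le(p-1)\sum\mathbb E\|X_i\|_p^2$ [15, Sec. 2], applied to real and imaginary parts with $p=2+\log N$.

**P3)** [16] Consider a 0–1 array with independent rows. Suppose each row either has independent entries or is the indicator vector of one random draw. If $f_1,\dots,f_k\ge0$ depend on disjoint sets of entries and are all nondecreasing or all nonincreasing, then $\mathbb E\prod f_i\le\prod\mathbb Ef_i$.

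We also use a Poisson representation. Let $n_1,n_2,\dots$ be independent and uniform on $\mathbb Z_N$, and let $J$ be an independent Poisson variable of mean $KL$. The multiplicities of the indices among $n_1,\dots,n_J$ are independent Poisson variables of mean $\ell$. Since $1-e^{-\ell}=1/M$, we may enlarge the probability space so that

$$\Omega_m=\{n_1,\dots,n_J\}.\tag{6}$$

Each carrier has its own representation. No independence between these representations is assumed.

## IV. Performance Analysis for RSFR

Subsection A bounds $\lambda_*$, and Subsection B relates it to the success of (5). Subsection C combines the two results with a matching example.

### A. Analysis of the smallest eigenvalue

Fix a carrier. Using (6), define the contractions

$$R_0:=I_K,\qquad R_i:=(I_K-b_{n_i}b_{n_i}^H)R_{i-1}.\tag{7}$$

The expected characteristic polynomial of $R_J^HR_J$ does not depend on the velocities.

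**Lemma 1.** *For every $T$ of size $K$ and every $t$,*

$$\mathbb E\det(I-tR_J^HR_J)=(1-te^{-L})^K.$$

*Proof.* See Appendix A. ∎

This identity controls the small eigenvalues of $G(\Omega_m)$. Let $d(\Omega)$ be the number of eigenvalues of $G(\Omega)$ that are at most $1/16$.

**Lemma 2.** *We have $\mathbb E\,d(\Omega_m)\le2Ke^{-L}$. For $0<\lambda\le1/16$,*

$$\mathbb P\big(\lambda_{\min}(G(\Omega_m))\le\lambda\big)\le\frac{1-(1-e^{-L})^K}{1-8\lambda}.$$

*Proof.* See Appendix A. ∎

The carriers compete for pulses, so their successes are negatively correlated and the bounds cannot simply be multiplied. The next theorem shows that the resulting loss vanishes.

**Theorem 1.** *As $K\to\infty$, uniformly over $M\ge2$, $N\ge K$ and sets $T$ of size $K$,*

$$\mathbb P\big(\lambda_*\ge K^{-1/20}\big)\ge e^{-\Lambda}-O\Big(\frac{\log\log K}{\log K}\Big).$$

*Proof.* See Appendix B. ∎

### B. Recovery with unknown velocities

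In this subsection and Appendices D–F, we fix $A>0$ and assume

$$K\to\infty,\qquad 2\le M\le K^A,\qquad\Lambda\le K^{1/10}.\tag{8}$$

The symbols $\lesssim$ and $o(1)$ depend only on $A$. Put

$$\eta:=\frac1{300(A+1)},\qquad J_-:=\lfloor(1-\eta)KL\rfloor,\qquad J_+:=\lfloor2KL\rfloor.$$

Assumption (8) gives

$$L\ge\log M+0.9\log K,\qquad L-\log M\ge270\eta L,\qquad N\le KML\le e^{2L}.\tag{9}$$

By Poisson tail bounds and a union bound over the $M\le e^L$ carriers, with probability $1-o(1)$,

$$J_-\le J\le J_+\quad\text{for every carrier}.\tag{10}$$

Our constructions use the following iteration. Given a set $S$ of size $s$, a step $0<\gamma\le1$ and a vector $r_0\in\mathbb C^S$, a *Kaczmarz run* of length $k$ computes

$$c_i:=\frac\gamma s\,a_{n_i}^Hr_{i-1},\qquad r_i:=r_{i-1}-c_i(a_{n_i})_S,\qquad v:=\sum_{i\le k}c_ia_{n_i}.$$

We call $v$ its output and $r_k$ its residual.

**Lemma 3.** *For independent uniform indices, $v_S=r_0-r_k$, and*

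$$\mathbb E\|r_k\|^2\le e^{-\gamma k/s}\|r_0\|^2,\qquad\mathbb E\|v_{S^c}\|_\infty^2\le c_0\log(2N)\,\frac{\gamma\|r_0\|^2}s.$$

*Proof.* See Appendix C. ∎

One averaging step and two Kaczmarz runs give an approximate dual certificate.

**Lemma 4.** *Assume (8). Let $u$ be a fixed vector supported on $T$ with $\|u\|^2=K$. There are random $w,r\in\mathbb C^N$ with $w_T=u$ and $w-r\in\operatorname{span}\{a_{n_i}:i\le J_-\}$ such that*

$$\mathbb E\big(\|w_{T^c}\|_\infty-1+\eta\big)_+^2\lesssim L^{-1/4},\qquad\mathbb E\|r\|^2\lesssim\Lambda e^{12\eta L}.$$

*Proof.* See Appendix D. ∎

Inside the transition, this bound on the error $r$ grows like a power of $K$, which is too large for the usual inexact duality argument. We compensate by reusing the same pulses to show that all null vectors are spread out.

**Lemma 5.** *Assume (8). With probability $1-o(1)$, the following implication holds. If $\lambda_*\ge K^{-1/20}$, then for every $m$ and every $h$ orthogonal to $\{a_n:n\in\Omega_m\}$,*

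$$\|h\|\le\beta\|h_{T^c}\|_1,\qquad\beta^2:=14L^4K^{-7/40}.$$

*Proof.* See Appendix E. ∎

**Theorem 2.** *Assume (8). Uniformly over sets $T$ of size $K$ and scenes $x$ supported on $T$,*

$$\mathbb P\big(x\text{ is not recovered and }\lambda_*\ge K^{-1/20}\big)=o(1).$$

*Proof.* See Appendix F. ∎

### C. Exact recovery probability

The matching example is a block version of the Dirac comb in [5]. It needs no asymptotics.

**Theorem 3.** *Let $K$ divide $N$, and let $T=\{kN/K:0\le k<K\}$. For Lebesgue-almost every scene $x$ supported on $T$,*

$$\mathbb P(x\text{ is recovered})\le(1-e^{-L})^{KM}\le e^{-\Lambda}.$$

*If the $K$ profiles have a joint density and are independent of the codes, the same bound holds for every measurable decoder that knows $y$, the codes and $T$.*

*Proof.* See Appendix G. ∎

We can now state the main result. Let $P_*(N,M,K)$ be the infimum of $\mathbb P(x\text{ is recovered})$ over all scenes with at most $K$ nonzero blocks.

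**Theorem 4.** *Fix $A>0$. As $K\to\infty$, uniformly over $2\le M\le K^A$ and $N\ge K$,*

$$P_*(N,M,K)\ge e^{-\Lambda}-o(1).$$

*If in addition $K$ divides $N$, then*

$$P_*(N,M,K)=\exp\Big(-KM\big(1-\tfrac1M\big)^{N/K}\Big)+o(1).$$

*Proof.* If $\Lambda>K^{1/10}$, the lower bound is trivial. Otherwise, enlarge the support to a set $T$ of size $K$ and combine Theorems 1 and 2. Theorem 3 gives the upper bound. ∎

**Corollary 1.** *Fix $A>0$ and $0<\rho<1$. Let $N_*$ be the least integer such that $P_*(N,M,K)\ge\rho$ for all $N\ge N_*$. As $K\to\infty$ with $2\le M\le K^A$,*

$$N_*=\frac K\ell\Big(\log KM-\log\log\frac1\rho+o(1)\Big)-\tau K\quad\text{for some }\tau\in[0,1].$$

*Proof.* Write $L=\log KM-\log\log(1/\rho)+c$, so that $e^{-\Lambda}=\rho^{\exp(-c)}$. Fix $\epsilon>0$. For large $K$, Theorem 4 gives $P_*\ge\rho$ whenever $c\ge\epsilon$. Theorem 3 gives $P_*<\rho$ at the largest multiple of $K$ for which $c\le-\epsilon$. ∎

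To compare with (1), suppose $M\le N^{1-\theta}$ for a fixed $\theta>0$, and take $K=\lfloor N\ell/\log N\rfloor$. Then $M\le K^{2/\theta}$ for large $N$, and $\Lambda\le KM/N\le2/\log N$. Every fixed scene with at most $N\ell/\log N$ targets is therefore recovered with probability $1-o(1)$. This covers $K\le N/(M\log N)$. By averaging, it also covers every scene distribution independent of the codes, including the one in [1].

## V. Numerical Example

The simulations in [1] use $N=128$ and $M=8$, with random velocities. The table evaluates Theorem 3 for equally spaced velocities at the same dimensions, in model (3).

| $K$ | $\Lambda$ | Upper bound on recovery probability |
|---|---|---|
| 2 | 0.0031 | 0.997 |
| 4 | 0.446 | 0.641 |
| 8 | 7.56 | $5.3\times10^{-4}$ |

Eight targets have only 64 unknown coefficients, yet 128 pulses almost never determine them. The lower bound of Theorem 4 is asymptotic, and we do not claim that it is accurate at these sizes.

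## VI. Conclusion

For noiseless narrowband RSFR with $K\to\infty$, $M\le K^A$ and $K\mid N$, the worst-case recovery probability is $e^{-\Lambda}+o(1)$. Neither another decoder nor knowledge of the velocities can improve it. When $K$ does not divide $N$, the guarantee still holds, but we do not claim that it is sharp. The converse concerns a prescribed set of velocities and does not limit recovery with random velocities. Noise, off-grid targets and large relative bandwidth are outside this analysis.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $p_i(t)=\det(I-tR_i^HR_i)$. With $R=R_{i-1}$ and $b=b_{n_i}$, we have $R_i^HR_i=R^HR-R^Hbb^HR$. For $0\le t<1$, the matrix determinant lemma and (4) give

$$\mathbb E[p_i(t)\mid R]=p_{i-1}(t)\Big(1+\frac tK\operatorname{tr}\big[(I-tR^HR)^{-1}R^HR\big]\Big)=p_{i-1}(t)-\frac tKp_{i-1}'(t).$$

Each step therefore multiplies the expected coefficient of $t^k$ by $1-k/K$. The lemma follows from $p_0(t)=(1-t)^K$ and $\mathbb E(1-k/K)^J=e^{-kL}$.

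*Lemma 2.* Condition on $\Omega_m$, and let $w$ be a unit eigenvector of $G(\Omega_m)$ with eigenvalue at most $\lambda$. Each element of $\Omega_m$ has conditional mean multiplicity $M\ell\le2$. Hence $Q:=\sum_{i\le J}|b_{n_i}^Hw|^2$ has conditional mean at most $2\lambda$.

Put $\alpha_i=b_{n_i}^HR_{i-1}w$. Then $w-R_Jw=\sum_i\alpha_ib_{n_i}$, and $X:=1-\|R_Jw\|^2=\sum_i|\alpha_i|^2$. By Cauchy–Schwarz,

$$X\le2(1-\|R_Jw\|)\le2\operatorname{Re}w^H(w-R_Jw)\le2\sqrt{XQ}.$$

Thus $X\le4Q$ and $\mathbb E[X\mid\Omega_m]\le8\lambda$.

Take $\lambda=1/16$ and sum over orthonormal eigenvectors. This gives

$$\tfrac12\mathbb E\,d(\Omega_m)\le\mathbb E\operatorname{tr}R_J^HR_J=Ke^{-L},$$

where the equality is the linear coefficient in Lemma 1.

All eigenvalues of $I-R_J^HR_J$ lie in $[0,1]$. Its determinant is thus always at most $1$, and it is at most $X$ when $w$ exists. If $P$ is the probability in the lemma, then Lemma 1 at $t=1$ gives $(1-e^{-L})^K\le1-P+8\lambda P$, as required.

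## Appendix B: Proof of Theorem 1

We may assume $\Lambda\le\log\log K$, since otherwise $e^{-\Lambda}\le1/\log K$. Let $\lambda_1=K^{-1/20}$, $\lambda_2=K^{-1/40}$ and $\nu(\Omega)=\lambda_{\min}(G(\Omega))+\lambda_1$. For large $K$, define the nondecreasing set function

$$\phi(\Omega)=\min\left\{1,\left(\frac{\log(\nu(\Omega)/(2\lambda_1))}{\log(\lambda_2/(2\lambda_1))}\right)_+\right\}.$$

Then $\mathbb P(\lambda_*\ge\lambda_1)\ge\mathbb E\prod_m\phi(\Omega_m)$. We compare this expectation with its value for independent carriers by Lindeberg's replacement method.

*Step 1: Independent carriers.* Lemma 2 gives $\mathbb E\phi(\Omega_m)\ge(1-e^{-L})^K-16\lambda_2Ke^{-L}$. Hence

$$\prod_m\mathbb E\phi(\Omega_m)\ge(1-e^{-L})^{KM}-16\lambda_2\Lambda\ge e^{-\Lambda}-\frac{\Lambda^2}{KM}-16\lambda_2\Lambda.\tag{11}$$

For a pulse $n$ and a carrier $m$, put

$$\Delta_{n,m}=\phi(\Omega_m\cup\{n\})-\phi(\Omega_m\setminus\{n\})\in[0,1].$$

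Call $(n,m)$ *heavy* if

$$b_n^H\big(G(\Omega_m\setminus\{n\})+\lambda_1I\big)^{-1}b_n>32,$$

and *light* otherwise. Heaviness is a nonincreasing event. Neither it nor $\Delta_{n,m}$ depends on whether $n\in\Omega_m$.

*Step 2: Heavy pairs are rare.* We have $b_{n+1}=Ub_n$ for a diagonal unitary $U$, and the law of $\Omega_m$ is invariant under cyclic shifts. All pairs therefore have the same probability $\vartheta$ of being heavy.

Let $\Pi$ project onto the eigenspaces of $G(\Omega_m)$ with eigenvalue at most $1/16$. A heavy pair with $n\notin\Omega_m$ satisfies $32<\|\Pi b_n\|^2/\lambda_1+16$, so $\|\Pi b_n\|^2>16\lambda_1$. By (4), $\sum_n\|\Pi b_n\|^2=Nd(\Omega_m)/K$. Taking expectations and using Lemma 2,

$$N(1-1/M)\,\vartheta\le\frac{Ne^{-L}}{8\lambda_1}.$$

Since $N\le KML$ and $L\le e^{L/2}$, it follows that

$$N\vartheta^2\le\Lambda Le^{-L}K^{1/10}\le\Lambda^{3/2}K^{-2/5}.\tag{12}$$

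*Step 3: Light pairs have small total influence.* Suppose $n\in\Omega_m$, the pair $(n,m)$ is light, and $\Delta_{n,m}>0$. Write $W=G(\Omega_m)+\lambda_1I$, $\nu=\nu(\Omega_m)$ and $\nu'=\nu(\Omega_m\setminus\{n\})$. Then $\nu'<\min(\nu,\lambda_2)$. The Sherman–Morrison formula gives $b_n^HW^{-1}b_n\le32/33$. Therefore $W-b_nb_n^H\succeq W/33$ and $\nu'\ge\nu/33$.

Let $\Pi'$ project onto the eigenspaces of $W$ with eigenvalue at most $66\nu$. For large $K$ we have $66\nu\le2178\lambda_2\le1/16$, so $\operatorname{rank}\Pi'\le d(\Omega_m)$. Since $\nu'$ is an eigenvalue of $W-b_nb_n^H$ but not of $W$,

$$1=b_n^H(W-\nu'I)^{-1}b_n\le\frac{\|\Pi'b_n\|^2}{\nu-\nu'}+\frac{66}{65}\cdot\frac{32}{33}.$$

Thus $\nu-\nu'\le65\|\Pi'b_n\|^2$, and $\log(\nu/\nu')\le2145\|\Pi'b_n\|^2/\nu$. The projector $\Pi'$ does not depend on $n$, and

$$\sum_{n\in\Omega_m}\|\Pi'b_n\|^2=\operatorname{tr}\Pi'G(\Omega_m)\le66\nu\,d(\Omega_m).$$

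The sum of $\Delta_{n,m}$ over light pairs with $n\in\Omega_m$ is therefore $O(d(\Omega_m)/\log K)$. Taking expectations and summing over $m$,

$$\frac1M\sum_{n,m}\mathbb E\big[\Delta_{n,m}\mathbf 1\{(n,m)\text{ light}\}\big]=O\Big(\frac\Lambda{\log K}\Big).\tag{13}$$

*Step 4: Replacement.* One pulse at a time, replace the row $(\mathbf 1\{C_n=m\})_m$ by independent Bernoulli$(1/M)$ variables. Each $\Omega_m$ keeps its marginal law throughout, and at the end the sets are independent.

Condition on all rows except row $n$, and let

$$g(t)=\prod_m\big(\phi(\Omega_m\setminus\{n\})+t\Delta_{n,m}/M\big).$$

The conditional mean of $\prod_m\phi(\Omega_m)$ is $g(0)+g'(0)$ before the replacement and $g(1)$ after it. All factors lie in $[0,1]$ for $0\le t\le1$. By Taylor's theorem, the increase is at most

$$\frac1{2M^2}\sum_{m\ne m'}\Delta_{n,m}\Delta_{n,m'}.$$

If both pairs are heavy, bound the product by $1$. By P3, this event has probability at most $\vartheta^2$. Otherwise, bound the product by a light factor. The total expected increase over all pulses is then at most $N\vartheta^2/2$ plus the left side of (13). Combining (11)–(13) proves the theorem.

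## Appendix C: Proof of Lemma 3

The identity for $v_S$ telescopes. Direct expansion and (4) give

$$\|r_i\|^2=\|r_{i-1}\|^2-\Big(\frac2\gamma-1\Big)s|c_i|^2,\qquad\mathbb E\big[|c_i|^2\mid\mathcal F_{i-1}\big]=\frac{\gamma^2}{s^2}\|r_{i-1}\|^2.\tag{14}$$

Each step multiplies the expected squared residual by $1-\gamma(2-\gamma)/s\le e^{-\gamma/s}$. The first identity also gives $\sum_i|c_i|^2\le\gamma\|r_0\|^2/s$.

By (4), $\mathbb E[c_ia_{n_i}\mid\mathcal F_{i-1}]=(\gamma/s)r_{i-1}$, which vanishes outside $S$. The vectors $c_i(a_{n_i})_{S^c}$ are thus martingale differences with sup norm at most $|c_i|$. Apply P2.

## Appendix D: Proof of Lemma 4

Split the first $J_-$ indices into consecutive batches of sizes

$$J_1=\lceil K(\log M+8\eta L)\rceil,\qquad J_2=\lceil\eta KL\rceil,\qquad J_3=J_--J_1-J_2.$$

For large $K$, (9) gives $J_3\ge K(L-\log M-11\eta L)>0$.

*Step 1: Averaging.* Put $D=J_1/K\ge8\eta L$ and

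$$f(n)=\frac{a_n^Hu}K,\qquad v^{(1)}=\frac1D\sum_{i\le J_1}f(n_i)a_{n_i}.$$

We have $|f|\le\|u\|_1/K\le1$ and $\mathbb E|f(n)|^2=1/K$. By (4),

$$\mathbb Ev^{(1)}=u,\qquad\mathbb E|v^{(1)}(q)-u(q)|^2\le1/D.\tag{15}$$

Let $Y=\|v^{(1)}_{T^c}\|_\infty$. Inequality P1 with $b=V=1/D$ gives $\mathbb P(Y>t)\le2e^{2L}e^{-Dt^2/(2+t)}$. Hence $\mathbb EY^4\lesssim1$.

*Step 2: Few coordinates are oversized.* Let $B=\{q\notin T:|v^{(1)}(q)|>1-\eta\}$. We show that

$$\mathbb P\big(|B|>K/\sqrt L\big)\lesssim L^{-1/2}.\tag{16}$$

The sum $\sum_{i\le J_1}|f(n_i)|^2$ has mean $D$ and variance at most $D$. Let $\mathcal E$ be the event that it is at most $(1+\eta)D$. Then $\mathbb P(\mathcal E^c)\lesssim1/L$.

For $|\omega|=1$, substitute $\zeta=\omega f(n)a_n(q)$ into

$$F(\zeta):=e^{2\operatorname{Re}\zeta-|\zeta|^2}=e^{-|\zeta|^2}\sum_{k,l\ge0}\frac{\zeta^k\bar\zeta^{\,l}}{k!\,l!}.$$

The terms with $k=l$ contribute at most $1$. Thus $\mathbb EF(\zeta)\le1+\epsilon(q)$, where

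$$\epsilon(q)=\sum_{k\ne l}\frac{\big|\mathbb E\big[g_{kl}(n)\,a_n((k-l)q)\big]\big|}{k!\,l!},\qquad g_{kl}=e^{-|f|^2}f^k\bar f^{\,l}.$$

For $k\neq l$ we have $|g_{kl}|\le|f|$, and the map $q\mapsto(k-l)q$ on $\mathbb Z_N$ is at most $|k-l|$-to-one. Parseval's identity and the triangle inequality give

$$\|\epsilon\|\le K^{-1/2}\sum_{k\ne l}\frac{\sqrt{|k-l|}}{k!\,l!}\lesssim K^{-1/2}.$$

The number of $q$ with $\epsilon(q)>\eta/K$ is therefore $\lesssim K$. By (15), each of them belongs to $B$ with probability at most $4/D$.

For any other $q$, the product $\prod_{i\le J_1}F(\omega f(n_i)a_{n_i}(q))$ has mean at most $e^{\eta D}$. On $\mathcal E\cap\{\operatorname{Re}\,\omega v^{(1)}(q)\ge1-2\eta\}$, it is at least $e^{(1-5\eta)D}$. There is a finite set of phases, depending only on $\eta$, such that $q\in B$ implies $\operatorname{Re}\,\omega v^{(1)}(q)\ge1-2\eta$ for one of them. Markov's inequality gives

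$$\mathbb P(\mathcal E,\ q\in B)\lesssim e^{-(1-6\eta)D}\le e^{-\eta L}/M.$$

The last step uses $\log M\le L$ and $\eta\le1/48$. Summing over $q$ and using $N\le KML$,

$$\mathbb E\big[|B|\mathbf 1_{\mathcal E}\big]\lesssim K/L+KLe^{-\eta L}\lesssim K/L.$$

Another application of Markov's inequality proves (16).

*Step 3: Correction.* Let $B'=B$ if $|B|\le K/\sqrt L$, and $B'=\emptyset$ otherwise. Put $S=T\cup B'$ and $r^{(1)}=(u-v^{(1)})_S$. Then $K\le|S|\le K(1+L^{-1/2})$, and

$$\mathbb E\|r^{(1)}\|^2\le K/D+KL^{-1/2}\,\mathbb EY^2\lesssim KL^{-1/2}.$$

On the second batch, perform a Kaczmarz run on $S$ from $r^{(1)}$ with $\gamma=L^{-3/4}$. Call its output $v^{(2)}$ and its residual $r^{(2)}$. Lemma 3, applied conditionally on the first batch, gives

$$\mathbb E\|v^{(2)}_{S^c}\|_\infty^2\lesssim L^{-1/4},\qquad\mathbb E\|r^{(2)}\|^2\lesssim Ke^{-\eta L^{1/4}/2}.$$

On the third batch, run from $r^{(2)}$ with $\gamma=1$, obtaining output $v^{(3)}$ and residual $r$. For large $K$,

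$$J_3/|S|\ge J_3/K-\sqrt L\ge L-\log M-12\eta L.$$

Lemma 3 now gives

$$\mathbb E\|v^{(3)}_{S^c}\|_\infty^2\lesssim Le^{-\eta L^{1/4}/2}\lesssim L^{-1/4},\qquad\mathbb E\|r\|^2\lesssim\Lambda e^{12\eta L}.$$

Set $w=v^{(1)}+v^{(2)}+v^{(3)}+r$. Then $w-r$ lies in the required span, and $w_S=u$. In particular, $w$ vanishes on $B'$. Outside $S$,

$$|w(q)|\le1-\eta+Y\mathbf 1\{B'\ne B\}+\|v^{(2)}_{S^c}\|_\infty+\|v^{(3)}_{S^c}\|_\infty.$$

By Cauchy–Schwarz and (16), $\mathbb E[Y^2\mathbf 1\{B'\ne B\}]\lesssim L^{-1/4}$. This completes the proof.

## Appendix E: Proof of Lemma 5

Call an event *negligible* if its probability is at most $e^{-L\kappa_K}$, where $\kappa_K\to\infty$ uniformly under (8). We discard $O(MN^2)=O(e^{5L})$ such events, as well as the failure of (10). Their total probability is $o(1)$.

*Step 1: Isolating one coordinate.* Fix a carrier and $q\notin T$. Let

$$g=\frac1K\sum_{i\le K}\overline{a_{n_i}(q)}\,a_{n_i},$$

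so that $g(q)=1$. By P1 with $b=V=1/K$, outside negligible events we have $|g(q')|\le LK^{-1/2}$ for all $q'\ne q$. In particular, $\|g_T\|\le L$.

Perform a Kaczmarz run on $T$ from $g_T$ with $\gamma=1$, using the next $k=\lceil\frac12K\log K\rceil$ indices. By (9), $K+k\le J_-$ for large $K$. Let $v$ be the output. The residual is $Rg_T$, where $R$ is the product (7) for this batch and is independent of $g$.

By (14), the martingale $v(q')$ for $q'\notin T$ satisfies P1 with $b=LK^{-1/2}$ and $V=L^3/K$. Outside negligible events, $\|v_{T^c}\|_\infty\le L^3K^{-1/2}$.

Let $X_i$ be the squared Frobenius norm of the product after $i$ steps. Its decrement lies in $[0,1]$ and has conditional mean $X_{i-1}/K$. Hence

$$X_k=K(1-1/K)^k+\sum_{i\le k}(1-1/K)^{k-i}\xi_i,$$

where the $\xi_i$ are martingale differences with $|\xi_i|\le1$. The first term is at most $\sqrt K$. By P1 with $b=1$ and $V=K$, we have $\|R\|_F^2\le2L\sqrt K$ outside a negligible event.

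Condition on such an $R$. Since $q\notin T$, the vector $Rg_T$ is a sum of independent centered vectors. They satisfy P1 with $b=K^{-1/2}$ and $V=\|R\|_F^2/K\le2LK^{-1/2}$. Thus $\|Rg_T\|\le L^2K^{-1/4}$ outside a negligible event.

The vector $g-v$ lies in the span of $\{a_n:n\in\Omega_m\}$, so it is orthogonal to $h$. It equals $Rg_T$ on $T$. Off $T$, it differs from the $q$-th coordinate vector by at most $2L^3K^{-1/2}$ in each entry. Since this holds for every $q\notin T$,

$$\|h_{T^c}\|_\infty\le2L^3K^{-1/2}\|h_{T^c}\|_1+L^2K^{-1/4}\|h_T\|.\tag{17}$$

*Step 2: Bounding the energy.* The matrix $J_+^{-1}\sum_{i\le J_+}a_{n_i}a_{n_i}^H$ has unit diagonal. By P1, outside negligible events its other entries have modulus at most $LK^{-1/2}$. For $n\in\Omega_m$ we have $a_n^Hh_T=-a_n^Hh_{T^c}$. Therefore

$$K\lambda_*\|h_T\|^2\le\sum_{i\le J_+}|a_{n_i}^Hh_{T^c}|^2\le2KL\min\Big\{\|h_{T^c}\|_1^2,\ \|h_{T^c}\|^2+LK^{-1/2}\|h_{T^c}\|_1^2\Big\}.\tag{18}$$

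Suppose $\lambda_*\ge K^{-1/20}$. If $h_{T^c}=0$, then (18) gives $h=0$. Otherwise, normalize so that $\|h_{T^c}\|_1=1$.

The first bound in (18) gives $\|h_T\|^2\le2LK^{1/20}$. Substituting into (17),

$$\|h_{T^c}\|^2\le\|h_{T^c}\|_\infty\le4L^3K^{-9/40}.$$

The second bound in (18) then gives $\|h_T\|^2\le10L^4K^{-7/40}$. Adding the last two estimates proves the lemma.

## Appendix F: Proof of Theorem 2

For a family $(h_m)_m$ of vectors in $\mathbb C^N$, write $h[q]=(h_m(q))_m\in\mathbb C^M$. For $q\in T$, let $u[q]=z[q]/\|z[q]\|$, or any fixed unit vector if $z[q]=0$. Let $u[q]=0$ outside $T$. The weights $\pi_m=\|u_m\|^2/K$ sum to $1$.

For each $m$ with $\pi_m>0$, apply Lemma 4 to $u_m/\sqrt{\pi_m}$. Multiply the resulting vectors by $\sqrt{\pi_m}$ to obtain $w_m$ and $r_m$. If $\pi_m=0$, take $w_m=r_m=0$.

Let $E_m$ be the positive part appearing in Lemma 4 for carrier $m$, with $E_m=0$ if $\pi_m=0$. The triangle inequality gives

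$$\max_{q\notin T}\|w[q]\|\le1-\eta+\Big(\sum_m\pi_mE_m^2\Big)^{1/2},\qquad\mathbb E\sum_m\pi_mE_m^2\lesssim L^{-1/4}.$$

Put $L_0=\log M+0.9\log K$. Then $L\ge L_0$ and $L_0\le(A+1)\log K$, so

$$\beta^2\,\mathbb E\sum_m\|r_m\|^2\lesssim K^{-7/40}KMe^{-(1-13\eta)L}\le K^{-7/40+1/10}e^{13\eta L_0}\le K^{-3/100}.$$

By Markov's inequality, with probability $1-o(1)$,

$$\max_{q\notin T}\|w[q]\|\le1-\frac\eta2,\qquad\beta\Big(\sum_m\|r_m\|^2\Big)^{1/2}\le\frac\eta4.\tag{19}$$

Assume (10), (19), the implication in Lemma 5, and $\lambda_*\ge K^{-1/20}$. Let $(h_m)_m$ be a nonzero null vector of $\Psi$ in carrier coordinates, and put $\sigma=\sum_{q\notin T}\|h[q]\|$. Lemma 5 and Minkowski's inequality give

$$\sum_m\|h_m\|^2\le\beta^2\sum_m\|(h_m)_{T^c}\|_1^2\le\beta^2\sigma^2.$$

In particular, $\sigma>0$. Since $(w_m-r_m)^Hh_m=0$ and $(w_m)_T=u_m$, (19) yields

$$\Big|\sum_mu_m^Hh_m\Big|\le\Big(1-\frac\eta2\Big)\sigma+\frac\eta4\sigma.$$

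Consequently,

$$\sum_q\|z[q]+h[q]\|-\sum_q\|z[q]\|\ge\sigma+\operatorname{Re}\sum_mu_m^Hh_m\ge\frac\eta4\sigma>0.$$

Thus $x$ is the unique solution of (5).

## Appendix G: Proof of Theorem 3

For this $T$, the vector $b_n$ depends only on $n$ modulo $K$, and $b_0,\dots,b_{K-1}$ are orthonormal. A given carrier appears in a given residue class modulo $K$ with probability $1-(1-1/M)^{N/K}=1-e^{-L}$. These $KM$ events are nondecreasing and depend on disjoint sets of indicators $\mathbf 1\{C_n=m\}$. By P3, they all occur with probability at most $(1-e^{-L})^{KM}$.

Suppose carrier $m$ misses class $k$. Then $h_m=b_k$, with all other channels zero, defines a null vector of $\Psi$ supported on $T$.

Define $u$ as in Appendix F. For almost every scene, all $z_m(q)$ with $q\in T$ are nonzero. For almost every scene, we also have $u_m^Hb_k\ne0$ for every pair $(m,k)$: as the phase of one block rotates, each of these numbers vanishes for at most one phase.

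For $|\omega|=1$, the derivative of the objective in (5) along $\omega h$ is $\operatorname{Re}(\omega u_m^Hb_k)$. It is negative for some $\omega$, so the scene is not recovered. This proves the first assertion.

For the second, fix codes for which such an $h$ exists. Scenes that differ by a multiple of $h$ produce the same echoes. Any decoder is therefore correct at no more than one point on each line parallel to $h$. By Fubini's theorem, its conditional success probability under a density is zero.
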